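# Exact Regret Exponents with and without Gradients: Bayesian Optimization with Product Kernels at Exponential Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of $f\sim\mathcal{GP}(0,K)$ on $[0,1]^d$ from $n$ noisy queries to a zeroth-order oracle (ZOO) or a first-order oracle (FOO). The kernel is the $d$-fold product of a fixed stationary kernel whose spectral density has more than four moments. This includes the squared exponential kernel. The noise level is fixed and positive, $d\to\infty$, and $n=e^{(\alpha+o(1))d}$ with $0<\alpha<\infty$.

We determine the exponential growth rate of the optimal Bayesian cumulative regret for both oracles. The regret is $e^{(\psi(\alpha)+o(1))d}$ with FOO and $e^{(\max\{\psi(\alpha),\alpha/2\}+o(1))d}$ with ZOO. Here $\psi$ is a bounded function, given by a variational problem for the eigenvalue entropy of the one-dimensional kernel. Thus gradients do not remove the exponential dependence on dimension, and they give an exponential saving exactly when $\alpha$ exceeds an explicit threshold. Below a second, smaller threshold, we find the optimal regret with its leading constant. It is asymptotic to $\delta(\alpha)\,n\sqrt{d/\log d}$, with the same $\delta(\alpha)>0$ for both oracles.

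## 1 Introduction

In Bayesian Optimization (BO), an agent seeks the maximizer $x^*$ of a function $f:\mathcal X=[0,1]^d\to\mathbb R$ drawn from a known Gaussian Process (GP). A strategy $\mathcal A$ chooses each query $x_t$ from the earlier answers. A ZOO answers with a noisy value of $f$, and a FOO adds a noisy gradient. With $f^*=f(x^*)$, the cumulative regret is

$$\mathcal R_n(\mathcal A,f)=\sum_{t=1}^n\big(f^*-f(x_t)\big).$$

Let $R_n^{Z}$ and $R_n^{F}$ be the infima of $\mathbb E\mathcal R_n$ over all strategies for the two oracles.

Shekhar and Javidi (2021) asked how much gradients reduce the regret, as a function of both $d$ and $n$. Assuming an interior maximizer, they state a ZOO lower bound of order $\sqrt{2^dn}$ and a FOO upper bound of order $d\log^2n$. This suggests that gradients remove the curse of dimensionality. However, their upper bound applies only once $n$ is exponential in the unquantified length of an initial search, and they leave FOO lower bounds open. We answer their question for product kernels and budgets exponential in $d$, with no assumption on the realized function.

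### 1.1 Overview of Results

Let $K(x,y)=\prod_ik(x_i-y_i)$, with $k$ fixed and smooth as in Assumption 1. Let the noise level be fixed and positive, and let $d^{-1}\log n\to\alpha\in(0,\infty)$.

For a probability measure $\nu$ on $[0,1]$, let $S(\nu)$ be the entropy of the eigenvalues of $k$ on $L^2(\nu)$. Let $D(\nu)$ be its relative entropy with respect to the uniform measure. Define

$$\psi(\alpha)=\max_\nu\ \min\{S(\nu),\ \alpha-D(\nu)\}.\tag{1}$$

- **Exact exponents.** Theorems 1 and 2 give
$$\frac{\log R_n^F}{d}\to\psi(\alpha),\qquad \frac{\log R_n^Z}{d}\to\max\Big\{\psi(\alpha),\frac\alpha2\Big\}.\tag{2}$$

- **The budget at which gradients matter.** The two limits differ exactly when $\alpha>\alpha_*:=2\sup\{S(\nu):D(\nu)\le S(\nu)\}$.

- **The leading constant at smaller budgets.** Let $S_0$ be the value of $S$ at the uniform measure. For $\alpha<S_0$,
$$R_n^F\sim R_n^Z\sim\delta(\alpha)\,n\sqrt{d/\log d},\tag{3}$$
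where $\delta(\alpha)>0$ is given in Definition 3. For $\alpha>S_0$, the optimal regret per round is exponentially small. So the global search takes $e^{(S_0+o(1))d}$ queries with either oracle.

Formula (1) has a simple meaning. Surveying the points whose coordinates have empirical distribution $\nu$ costs $e^{S(\nu)d}$ queries. These points contain $x^*$ with probability $e^{-D(\nu)d}$, so ignoring them costs $ne^{-D(\nu)d}$. The agent pays the smaller price for each $\nu$. Gradients remove only the additional $\sqrt n$ cost of refining a peak that has already been found.

### 1.2 Background

**Bayesian regret bounds.** Srinivas et al. (2012) bounded regret through the information gain. Scarlett (2018) obtained nearly matching bounds of order $\sqrt n$ for $d=1$. Iwazaki (2025) and Takeno and Iwazaki (2026) give refined upper bounds in fixed dimension. These results do not identify the growth with $d$.

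**Lower bounds.** Grünewälder et al. (2010) and Wüthrich et al. (2021) prove lower bounds for specially chosen priors, such as independent function values. Ma and Scarlett (2026) give general lower bounds in terms of the information gain, for the worst case over an RKHS ball. We know of no earlier determination of the Bayesian exponent in $d$ for a standard prior, with either oracle.

**BO with derivatives.** Wu et al. (2017) showed empirical gains from gradients. Benning and Döring (2026) describe a fixed number of steps of gradient span algorithms as $d\to\infty$. The closest work is Shekhar and Javidi (2021). Our algorithm keeps their plan of a global search followed by gradient steps with repeated queries.

**Sources of the techniques.** Eigenvalue entropy governs quantum data compression (Schumacher, 1995; Jozsa et al., 1998) and the $L^2$ approximation of tensor product fields (Lifshits and Tulyakova, 2006). Lemma 2 is a compression argument of this kind. Lemma 7 adapts the image-size method of Ahlswede et al. (1976). It uses a quantum form of their blowing-up lemma (compare Osborne and Winter, 2009), proved with a Chebyshev filter as in Kuwahara et al. (2017). The picture of high peaks as nearly independent goes back to Derrida (1981). The shift argument in Appendix B.3 is from Scarlett (2018), and the determinant bound in Lemma 3 follows Vakili et al. (2021).

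## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ for the operator norm, and $B(x,s)$ for a closed ball. The empirical distribution of the coordinates of $x$ is $\hat\nu_x$. We abbreviate $K(x,y)$ to $K(x-y)$.

All limits are as $d\to\infty$. Positive constants $c,C$ depend only on quantities held fixed. Terms $o(\cdot)$ are deterministic and uniform over strategies. A quantity is *negligible* if it is $O(e^{-Ld})$ for every $L$. An event is *overwhelming* if its complement has negligible probability.

### 2.2 Definitions

**Definition 1 (Oracles).** At $x\in\mathcal X$, ZOO returns $f(x)$ and FOO returns $(f(x),\nabla f(x))$. Independent $N(0,\sigma^2)$ noise is added to every returned scalar.

Choose vectors $\phi(t)$, $t\in[-1,2]$, with $\langle\phi(s),\phi(t)\rangle=k(s-t)$ and closed span $\mathcal H_1$. Then $\Phi(x)=\bigotimes_i\phi(x_i)\in\mathcal H:=\mathcal H_1^{\otimes d}$ is a feature map for $K$.

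**Definition 2 (Entropies).** For a probability measure $\nu$, let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\rho_\nu=\int\phi(t)\phi(t)^{\mathsf T}\nu(dt)$, and set $S(\nu)=-\sum_jp_j\log p_j$. If $\nu$ has density $p$ on $[0,1]$, set $D(\nu)=\int p\log p$. Otherwise set $D(\nu)=\infty$.

**Definition 3.** With the infimum over finite families of measures $\nu_l$ on $[0,1]$ and probability weights $w_l$, set

$$\delta(\alpha)=\inf\Big\{\sum_lw_lD(\nu_l):\ \sum_lw_lS(\nu_l)\le\alpha\Big\}.$$

### 2.3 Assumptions

**Assumption 1.** $K(x,y)=\prod_ik(x_i-y_i)$ and $k(s)=\mathbb E\cos(\zeta s)$. The real random variable $\zeta$ has a symmetric density that does not depend on $d$, and $\mathbb E|\zeta|^{4+2\gamma}<\infty$ for some $\gamma\in(0,1]$.

This covers the squared exponential kernel with any fixed length scale. It also covers products of Matérn kernels of smoothness above $2$.

**Assumption 2.** The noise level $\sigma>0$ is fixed, and $d^{-1}\log n\to\alpha\in(0,\infty)$.

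Put $\lambda=\mathbb E\zeta^2$. Assumption 1 gives

$$|k(s)|\le e^{-cs^2}\ \ (|s|\le3),\qquad K(w)\ge1-\tfrac\lambda2|w|^2,\qquad|\Phi(x)-\Phi(y)|\le\sqrt\lambda\,|x-y|.\tag{4}$$

The paths are $C^2$ (Appendix A), and $x^*$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6).

**Claim 1.** *The function $S$ is bounded, concave, and uniformly continuous in Wasserstein distance on measures on $[-1,2]$. Also $0<2S_0\le\alpha_*<\infty$. We have $\psi(\alpha)=\alpha$ exactly when $\alpha\le S_0$, and $\psi(\alpha)\ge\alpha/2$ exactly when $\alpha\le\alpha_*$. The function $\delta$ is finite and continuous on $(0,\infty)$, and positive on $(0,S_0)$.*

*Proof.* Apply Gram–Schmidt to $\phi$ along successive dyadic grids. Since $\phi$ is Lipschitz, this gives an orthonormal basis $(e_j)$ with

$$\sup_t\sum_{j>J}\langle\phi(t),e_j\rangle^2\le CJ^{-2}.\tag{5}$$

Hence $p_j\le Cj^{-2}$ for every $\nu$. Each $p_j$ is Lipschitz in $\nu$ by Weyl's inequality, so $S$ is bounded and uniformly continuous. Concavity is that of von Neumann entropy. Since $k$ is not constant, $S_0>0$. The bounds on $\alpha_*$ follow.

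The maximum in (1) is attained because $D$ is lower semicontinuous. This gives the criterion for $\psi(\alpha)=\alpha$. It also shows that $\psi(\alpha)\ge\alpha/2$ exactly when some $\nu$ has $D(\nu)\le\alpha/2\le S(\nu)$, which forces $\alpha\le\alpha_*$. Conversely, suppose $D(\nu)\le S(\nu)$ and $\alpha\le2S(\nu)$. Mixing $\nu$, with weight $\alpha/(2S(\nu))$, with the uniform measure produces such a measure. The case $\alpha=\alpha_*$ follows by continuity of $\psi$.

The function $\delta$ is convex. It is finite because uniform measures on short intervals have small $S$, and so it is continuous. Finally, if $\sum w_lD(\nu_l)\to0$, then Pinsker's inequality gives $\sum w_lS(\nu_l)\to S_0$. ∎

We next describe the top of the random landscape. Let $u\sim\sqrt{d\log d}$ be the large positive solution of

$$e^{u^2/2}=(\lambda u^2/2\pi)^{d/2}.\tag{6}$$

Set

$$r=(\log d)^{-1/4},\qquad\mathcal X^+=[-r,1+r]^d,\qquad Z(A)=\int_Ae^{uf(x)-u^2/2}\,dx.$$

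Then $\mathbb EZ(A)=\operatorname{vol}(A)$ for deterministic $A$, and $\operatorname{vol}(\mathcal X^+)=e^{o(d)}$.

Call $y\in\mathcal X$ *high* if $f(y)\ge u-\sqrt d$. A *peak* is a local maximizer of $f$ on $\mathcal X$ with value at least $f^*-1$. Let $M(\Delta)$ count the peaks other than $x^*$ with value at least $f^*-\Delta$.

**Lemma 1.** *Fix $L$. Uniformly over Borel sets $A\subset\mathcal X$ with $\operatorname{vol}(A)\ge e^{-Ld}$, and over $|s|\le Ld$,*

$$\mathbb P\Big(\sup_Af\ge u+\frac su\Big)\ge\Big(C+\frac{e^{s+o(d)}}{\operatorname{vol}(A)}\Big)^{-1}.$$

**Proposition 1.** *There are a constant $r_0\in(0,1)$ and an overwhelming event $\Omega_0$ with the following properties.*

1. *On $\Omega_0$, we have $f^*\ge u-o(d/u)$, and $|f|,|\nabla f|,\|\nabla^2f\|\le Cu$ on $[-1,2]^d$. Moreover, every high point $y$ satisfies*
$$\|\nabla^2f+\lambda uI\|\le\lambda u/4\ \text{ on }B(y,r_0),\qquad Z(B(y,r))\ge e^{u(f(y)-u)-o(d)}.\tag{7}$$
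2. *$f^*=u+o(d/u)$ with probability tending to one, and $\mathbb Ef^*=u+o(d/u)$.*
3. *For every weakly closed set $\mathcal C$ of probability measures, $\limsup d^{-1}\log\mathbb P(\hat\nu_{x^*}\in\mathcal C)\le-\inf_{\mathcal C}D$.*
4. *$\mathbb E[M(\Delta)1_{\Omega_0}]\le e^{o(d)}\Delta$, uniformly in $\Delta>0$.*

Both statements are proved in Appendix A.

On $\Omega_0$, the strong concavity in (7) makes distinct peaks more than $r_0$ apart. Also, every $x\in\mathcal X$ with $f(x)\ge f^*-1$ has a peak $y$ with

$$\tfrac38\lambda u\,|x-y|^2\le f(y)-f(x)\le1.\tag{8}$$

Indeed, the maximizer $y$ of $f$ on $\mathcal X\cap B(x,r_0)$ satisfies (8). It therefore lies strictly inside the ball, and is a peak.

## 3 Lower Bounds on Regret

**Theorem 1.** *Under Assumptions 1 and 2:*

*(a) $R_n^Z\ge R_n^F\ge e^{(\psi(\alpha)-o(1))d}$.*

*(b) $R_n^Z\ge e^{-o(d)}\sqrt n$.*

*(c) If $\alpha<S_0$, then $R_n^F\ge(\delta(\alpha)-o(1))\,n\sqrt{d/\log d}$.*

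The full proof is in Appendix B.

*Proof Outline of Theorem 1.* Call a point explored if the data explain more than $d^{-4}$ of its prior variance.

1. A strategy with small regret places most of its queries in one ball around a peak. These queries reveal almost nothing about a point drawn from $\nu^{\otimes d}$. Fewer than $e^{(S(\nu)-\epsilon)d}$ further queries also reveal almost nothing about it.
2. A set of volume about $e^{-D(\nu)d}$ therefore stays unexplored. By Lemma 1, it hides a better point with about that probability. This gives (a).
3. For (b), we compare $f$ with a small translate.
4. For (c), an entropy inequality bounds the explored volume by about $e^{-\delta(\alpha)d}$. A stopping argument shows that choosing this set adaptively does not increase its expected $Z$-mass. By (7), this limits the height of any query.

**Remark 1.** The proof of (c) uses only the number of linear measurements. It also applies to $e^{(\alpha+o(1))d}$ arbitrary adaptive continuous linear measurements without noise.

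## 4 Matching Upper Bounds on Regret

### 4.1 Algorithm

The algorithm surveys a compact set $A$ using values only. It then climbs all promising peaks and eliminates the inferior ones. Peaks may lie on the boundary of the cube, so a coordinate is frozen once its constraint is seen to be active. Put $q=1$ for FOO and $q=2$ for ZOO.

**Algorithm 1: SurveyAndClimb.** The inputs are $A\subset\mathcal X$ and a survey length $n_1$. The algorithm stops when the budget is spent.

*Phase 1.* For $n_1$ rounds, query a point of $A$ with the largest posterior variance, using values only. Let $F$ be the resulting posterior mean. The initial candidates form a maximal $r$-separated subset of $\{x\in A:F(x)\ge\max_AF-1/2\}$. No coordinate is frozen.

*Phase 2.* In epoch $i=0,1,\ldots$, set $a_i=2^{-i}r$ and $w_i=d^3a_i^q$. Do the following for each active candidate $y$.

1. Estimate the value at $y$ by $\hat v$, and the unfrozen partial derivatives by $\hat g$. Set $\hat g_l=0$ on frozen coordinates.
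   - With FOO, average $\lceil d^3a_i^{-2}\rceil$ queries at $y$.
   - With ZOO, use one-sided differences of step $a_i/d$ that stay in the cube, averaging $\lceil d^5a_i^{-4}\rceil$ queries at each point.
2. Replace $y$ by the projection of $y+\hat g/(\lambda u)$ onto $\mathcal X$.
3. Freeze every coordinate $l$ with $|\hat g_l|>2\lambda ua_i$.

At the end of the epoch, discard the candidates whose $\hat v$ is more than $2w_i$ below the largest.

### 4.2 Regret Bounds

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $\epsilon>0$. The following hold for large $d$.*

*(a) For suitable inputs, Algorithm 1 has expected regret at most $e^{(\psi(\alpha)+\epsilon)d}$ with FOO, and at most $e^{(\psi(\alpha)+\epsilon)d}+Cd^8\sqrt n$ with ZOO.*

*(b) Let $\alpha<S_0$. For suitable inputs, running Phase 1 and then always querying a maximizer of $F$ on $A$ has expected regret at most $(\delta(\alpha)+\epsilon)\,n\sqrt{d/\log d}$.*

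Together with Theorem 1 and Claim 1, this gives the comparison between the oracles.

**Corollary 1.** *Under Assumptions 1 and 2, (2) holds, and (3) holds when $\alpha<S_0$. In particular,*

$$\frac{R_n^Z}{R_n^F}=\begin{cases}1+o(1),&\alpha<S_0,\\ e^{o(d)},&S_0\le\alpha\le\alpha_*,\\ e^{(\alpha/2-\psi(\alpha)+o(1))d},&\alpha>\alpha_*,\end{cases}$$

*and $\alpha/2-\psi(\alpha)>0$ in the last case.*

**Remark 2.** For $\alpha>\alpha_*$, Theorem 2 gives $R_n^Z=O(d^8\sqrt n)$. So for these priors and budgets, no lower bound of order $b^d\sqrt n$ with $b>1$ holds, and $\sqrt{2^dn}$ is not the right order. The exponential cost adds to $\sqrt n$ instead of multiplying it. We make no claim about the limit $n\to\infty$ at fixed $d$.

### 4.3 Proof of Theorem 2

We use three lemmas, proved in Appendix C. The first identifies sets whose features lie near a small subspace.

**Lemma 2.** *To every $\nu$ and $\eta>0$ one can assign a continuous "cost function" $g:[0,1]\to[0,\infty)$, with $\int g\,d\nu\le S(\nu)+\eta$, so that the following holds. Fix $0<\beta<\beta'$ and a finite family of cost functions, and take $g_1,\ldots,g_d$ from that family. Then some subspace of dimension at most $e^{\beta'd}$ lies within $e^{-cd}$ of $\Phi(x)$ for every $x\in\mathcal X$ with $\sum_ig_i(x_i)\le\beta d$.*

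**Lemma 3.** *Suppose every $\Phi(x)$, $x\in A$, lies within $e^{-cd}$ of one subspace of dimension $m\le e^{Cd}$. With $n_1=md^6$, the event $\Omega_1=\{\sup_A|f-F|\le1/4\}$ is overwhelming.*

**Lemma 4.** *The event $\Omega_0\cap\Omega_1\cap\{x^*\in A\}$ contributes at most $e^{o(d)}$ to the expected regret of Phase 2 with FOO. With ZOO it contributes at most $e^{o(d)}+Cd^8\sqrt n$.*

We have $\mathcal R_n\le2n\max_{\mathcal X}|f|$ and $\mathbb E\max_{\mathcal X}|f|^2\le Cu^2$. By Cauchy–Schwarz, events of negligible probability contribute $o(1)$ to the expected regret.

*Part (a).* If $\psi(\alpha)=\alpha$, the bound $\mathbb E\mathcal R_n\le Cun$ suffices. Otherwise choose $\psi(\alpha)<\beta<\beta'<\min\{\alpha,\psi(\alpha)+\epsilon\}$.

The set $\{\nu:D(\nu)\le\alpha-\beta\}$ is weakly compact, and (1) gives $S\le\psi(\alpha)<\beta$ on it. So finitely many open sets $\{\nu:\int g^{(l)}d\nu<\beta\}$ cover it, where the $g^{(l)}$ are cost functions. Take

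$$A=\Big\{x\in\mathcal X:\ \min_l\sum_ig^{(l)}(x_i)\le\beta d\Big\}.$$

By Lemmas 2 and 3, a survey of length $Cd^6e^{\beta'd}$ suffices. Its expected regret is at most $Cu$ times its length. By Proposition 1(3), $\mathbb P(x^*\notin A)\le e^{-(\alpha-\beta)d+o(d)}$, so this event contributes at most $e^{\beta d+o(d)}$. Lemma 4 bounds the rest.

*Part (b).* By continuity of $\delta$, choose a family with $\sum w_lS(\nu_l)<\beta<\beta'<\alpha$ and $\bar D:=\sum w_lD(\nu_l)\le\delta(\alpha)+\epsilon/3$. Assign $\nu_l$, and a cost function for it with small $\eta$, to $w_ld+O(1)$ coordinates. Take $A=\{x\in\mathcal X:\sum_ig_i(x_i)\le\beta d\}$.

Under the corresponding product measure, the law of large numbers shows that $A$ has probability tending to one. It also shows that the log-density is $\bar Dd+o(d)$ in probability. Hence $\operatorname{vol}(A)\ge e^{-\bar Dd-o(d)}$.

By Lemma 1, $\max_Af\ge u-(\bar D+\epsilon/3)d/u$ with probability at least $c$. This maximum has variance at most one, so its mean satisfies the same bound up to $O(1)$. By Lemmas 2 and 3, the survey costs $o(n)$ regret. On $\Omega_1$, the selected point has value within $1/2$ of $\max_Af$. Proposition 1(2) and $d/u\sim\sqrt{d/\log d}$ finish the proof. ∎

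## 5 Conclusion and Future Work

For smooth product priors and exponential budgets, the optimal regret is governed by a global search cost and a local refinement cost. The exponent of the search cost is set by the spectrum of the one-dimensional kernel and is the same for both oracles. Gradients reduce the refinement cost from about $\sqrt n$ to $e^{o(d)}$.

Several questions remain. First, the proofs use the tensor structure, so they do not cover isotropic Matérn kernels or length scales that grow with $d$. Second, for $S_0\le\alpha\le\alpha_*$ we have not determined the subexponential ratio $R_n^Z/R_n^F$. Finally, the results are asymptotic and concern queries only. Algorithm 1 is not computationally practical.

## A The Top of the Landscape

Let $\boldsymbol\zeta$ consist of $d$ independent copies of $\zeta$, so that $K(w)=\mathbb E\cos\langle\boldsymbol\zeta,w\rangle$. Rosenthal's inequality gives $\mathbb E|\langle\boldsymbol\zeta,v\rangle|^{4+2\gamma}\le C|v|^{4+2\gamma}$, uniformly in $d$. Hence the derivatives of $K$ up to order four have bounded operator norms.

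By Hölder's inequality, for unit $v$ and $j\le2$,

$$\operatorname{Var}\big(\partial_v^jf(x)-\partial_v^jf(y)\big)\le C|x-y|^{2\gamma}.$$

Thus $f$ has $C^2$ paths. By Dudley's entropy bound, the expected suprema of $|f|$, $|\nabla f|$ and $\|\nabla^2f\|$ over any unit ball are at most $C\sqrt d$.

### A.1 Proof of Lemma 1

Put $t=u+s/u$ and $b=\sqrt{d/\log d}$, and let $v_b$ be the volume of a ball of radius $b$. Define

$$E_x^0=\{t\le f(x)\le t+1,\ |\nabla f(x)|\le b\}.$$

Here $\nabla f(x)\sim N(0,\lambda I)$ is independent of $f(x)$. Using (6),

$$p:=\mathbb P(E_x^0)=v_b(2\pi\lambda)^{-d/2}e^{-t^2/2+o(d)}=v_b(\lambda u)^{-d}e^{-s+o(d)}.\tag{9}$$

In particular, $p=d^{-(1/2+o(1))d}$.

Fix $\eta\in(0,1)$, and write

$$f(x+w)=f(x)K(w)-\lambda^{-1}\langle\nabla f(x),\nabla K(w)\rangle+\tilde f(w).$$

The residual $\tilde f$ is independent of $(f(x),\nabla f(x))$. By Jensen's inequality, its Hessian has expected supremum at most $C\sqrt d=o(u)$ on the unit ball. Also $\|\nabla^2K(w)+\lambda I\|\le C|w|$. So for a small constant $a=a(\eta)$, the event

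$$E_x=E_x^0\cap\{\nabla^2f\preceq-(1-\eta)\lambda uI\text{ on }B(x,a)\}$$

has probability at least $p/2$.

Let $V=\operatorname{vol}\{x\in A:E_x\text{ holds}\}$. Then $\mathbb EV\ge p\operatorname{vol}(A)/2$. We split $\mathbb EV^2=\iint\mathbb P(E_x\cap E_y)\,dx\,dy$ into three ranges.

- **$|x-y|\le a$.** On $E_x$, the map $\nabla f$ is injective on $B(x,a)$, with absolute Jacobian at least $((1-\eta)\lambda u)^d$. So the points of this ball with $|\nabla f|\le b$ have volume at most $v_b((1-\eta)\lambda u)^{-d}$. By (9), the contribution is at most $p^2\operatorname{vol}(A)(1-\eta)^{-d}e^{s+o(d)}$.

- **$a<|x-y|\le\log d$.** By (4), $\mathbb P(f(x)+f(y)\ge2t)\le e^{-t^2/(1+K(x-y))}\le d^{-(1/2+c)d}$. A ball of radius $\log d$ has volume $d^{-(1/2-o(1))d}$. The contribution is therefore $o(p^2\operatorname{vol}(A)^2)$.

- **$|x-y|>\log d$.** Each covariance between $(f,\nabla f)(x)$ and $(f,\nabla f)(y)$ is a product in which at most two factors are differentiated. By (4), it is at most $Ce^{-c\log^2d}$ in absolute value. On vectors of norm $O(u)$, the joint density is therefore at most twice the product of the marginal densities. The contribution is at most $2p^2\operatorname{vol}(A)^2$.

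Now use $\mathbb P(V>0)\ge(\mathbb EV)^2/\mathbb EV^2$, and let $\eta\to0$ sufficiently slowly. ∎

### A.2 Proof of Proposition 1

*Uniform bounds.* The matrix $W(x)=\nabla^2f(x)+\lambda f(x)I$ is uncorrelated with $f(x)$. For a small constant $c_0$, the process

$$b_1f(x)+c_0b_2\,v^{\mathsf T}W(x)v,\qquad b_1^2+b_2^2\le1,\quad|v|\le1,$$

therefore has variance at most one. Its expected supremum, with $x$ in a unit ball, is at most $C\sqrt d$. The cube $[-1,2]^d$ is covered by $(Cd)^{d/2}$ unit balls.

Apply Gaussian concentration on each ball, with squared deviation $d\log d+d\sqrt{\log d}$, and take a union bound. On an overwhelming event,

$$f(x)^2+c_0^2\|W(x)\|^2\le(1+o(1))u^2\qquad\text{for all }x\in[-1,2]^d.\tag{10}$$

The same argument gives $|\nabla f|\le Cu$.

If $y$ is high and $a\le1$, then $f\ge(1-Ca-o(1))u$ on $B(y,a)$. By (10), $\|\nabla^2f+\lambda uI\|\le C(\sqrt a+o(1))u$ there. Taking $a=r_0$ small proves the first part of (7).

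Now take $a=r$ and expand $f$ around $y$. By the symmetry $w\mapsto-w$, dropping the linear term can only decrease the integral. Thus

$$Z(B(y,r))\ge e^{uf(y)-u^2/2}\int_{|w|\le r}e^{-(1+o(1))\lambda u^2|w|^2/2}\,dw.$$

Since $r^2\gg d/u^2$, the ball carries at least half of this Gaussian integral. By (6), the integral is $e^{-u^2/2-o(d)}$. This proves the second part of (7).

*Lower tail of $f^*$.* Let $m=\lceil\sqrt d\rceil$. By the Gilbert–Varshamov bound, there are $d^2$ binary words of length $m$ at mutual distance at least $m/4$. Each word defines a box, by restricting each of the first $m$ coordinates to $[0,1/3]$ or $[2/3,1]$. The boxes have volume $e^{-o(d)}$, and covariances between different boxes are at most $\kappa=e^{-c\sqrt d}$.

Consider the field equal to $\sqrt{1-\kappa}f_j+\sqrt\kappa\,\xi$ on box $j$. Here the $f_j$ are independent copies of $f$, and $\xi$ is an independent standard normal. This field has unit variance, and its covariances are at least those of $f$. By Slepian's inequality, its maximum is stochastically smaller than $f^*$.

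For fixed $\epsilon>0$, Lemma 1 shows that each $f_j$ exceeds $u-\epsilon d/u$ on its box with probability at least $c$, where $c$ does not depend on $\epsilon$. Hence $\mathbb P(f^*<u-2\epsilon d/u)\le e^{-cd^2}$ for large $d$. Let $\epsilon\to0$ slowly, and intersect with the preceding events to define $\Omega_0$. This proves part 1.

*Part 2.* By (7) and Markov's inequality for $Z(\mathcal X^+)$, we have $\mathbb P(\Omega_0,\ f^*\ge u+s/u)\le e^{-s+o(d)}$ for $s\ge0$. This gives the statement in probability. The statement about the mean follows from $\operatorname{Var}f^*\le1$.

*Part 3.* On $\Omega_0$ we have $Z(B(x^*,r))\ge e^{-o(d)}$. So for every closed $A\subset\mathcal X$,

$$\mathbb P(\Omega_0,\ x^*\in A)\le e^{o(d)}\operatorname{vol}(A+B(0,r)).$$

Take $A=\{x:\hat\nu_x\in\mathcal C\}$, and map $\mathcal X^+$ affinely onto $\mathcal X$. This changes volumes by a factor $e^{o(d)}$. The empirical distributions in the image of $A+B(0,r)$ lie within $O(r)$ of $\mathcal C$. Apply Sanov's theorem to closed neighborhoods of $\mathcal C$, and then shrink the neighborhoods. The infima of $D$ converge because its sublevel sets are compact.

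*Part 4.* For $z\in\mathcal X+B(0,r)$, define

$$\Gamma_z=\sup_{\mathcal X\cap B(z,r)}f-\sup_{\mathcal X\setminus B(z,r_0/2)}f.$$

Condition on $f-f(z)K(\cdot-z)$, which is independent of $f(z)$. By (4), $\Gamma_z$ increases with $f(z)$ at rate at least $1-\lambda r^2/2-e^{-cr_0^2/4}\ge c$. So $|\Gamma_z|\le\Delta$ confines $f(z)$ to an interval of length $C\Delta$. The weight $e^{uf(z)-u^2/2}$ changes the law of $f(z)$ to $N(u,1)$, whose density is bounded. Therefore

$$\mathbb EZ(\{z:|\Gamma_z|\le\Delta\})\le e^{o(d)}\Delta.$$

On $\Omega_0$, let $y$ be a peak counted by $M(\Delta)$. Then $\Gamma_z=f(y)-f^*$ for all $z\in B(y,r)$. These balls are disjoint, and each has $Z$-mass at least $e^{-o(d)}$ by (7). This proves part 4. ∎

## B Proof of Theorem 1

### B.1 Adaptive Measurements

It suffices to treat deterministic strategies. Write $f(x)=G(\Phi(x))$, where $G$ is an isonormal Gaussian process on $\mathcal H\oplus\ell^2$. Each returned scalar has the form $G(h+\sigma e)$. Here $h$ is $\Phi(x)$ or $\partial_l\Phi(x)$, and $e$ is a new basis vector of $\ell^2$.

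For parts (a) and (c), fix a round $t$ and append the exact value $f(x_t)$ to the full transcript. This gives $N\le(d+1)n+1$ measurements. Let $P_j$ project onto the span of the first $j$ measurement vectors, and let $F_j$ be the corresponding posterior mean.

Successive Gaussian conditioning gives two facts:

- $F_j(x)=\sum_{i\le j}\xi_i\langle v_i,\Phi(x)\rangle$. The $v_i$ are the Gram–Schmidt vectors (zero for a redundant measurement), each determined by the earlier observations. The $\xi_i$ are independent standard normals.
- Given the first $j$ observations, $f-F_j$ is a centered Gaussian field with features $(I-P_j)\Phi$.

**Lemma 5.** *Each of the following events is overwhelming.*

*(i) For a given deterministic projection $Q$, all $x\in\mathcal X^+$ with $|Q\Phi(x)|\le d^{-2}$ satisfy $|G(Q\Phi(x))|\le1/4$. The probability bound is uniform in $Q$.*

*(ii) All $j\le N$ and $x\in\mathcal X^+$ with $|P_j\Phi(x)|\le d^{-2}$ satisfy $|F_j(x)|\le1$.*

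*Proof.* In (i), Dudley's bound and (4) give an expected supremum of at most $Cd^{-2}\sqrt{d\log d}$. Gaussian concentration bounds the failure probability by $e^{-cd^4}$.

In (ii), $\exp(\theta F_j(x)-\theta^2|P_j\Phi(x)|^2/2)$ is a martingale for fixed $x$ and $\theta$. So the probability that some $j$ has $|P_j\Phi(x)|\le2d^{-2}$ and $|F_j(x)|>1/2$ is at most $2e^{-d^4/32}$. Every $F_j$ is Lipschitz with constant $(\lambda\sum_i\xi_i^2)^{1/2}$, which is at most $e^{Cd}$ on an overwhelming event. A union bound over a sufficiently fine net, of size $e^{O(d^2)}$, finishes the proof. ∎

For a point $z$, let $H_z$ be the sum over $i$ of the projections $I-\phi(z_i)\phi(z_i)^{\mathsf T}$, with the $i$th acting on the $i$th tensor factor. Its spectrum lies in $\{0,\ldots,d\}$, and its kernel is spanned by $\Phi(z)$. In a unit product vector $\bigotimes_ib_i$, its spectral distribution is that of a sum of independent Bernoulli variables with means $1-\langle b_i,\phi(z_i)\rangle^2$.

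### B.2 Part (a)

**Lemma 6.** *Fix $\nu$ with $D(\nu)<\infty$, and fix $0<\beta<S(\nu)$. Suppose all but $e^{\beta d}$ queries lie in $B(z,1)$ for some $z\in\mathcal X$. Then $U=\{x\in\mathcal X:|P_N\Phi(x)|\le d^{-2}\}$ has volume at least $e^{-D(\nu)d-o(d)}$.*

*Proof.* Let $X\sim\nu^{\otimes d}$, and put

$$2\eta=\min_{s\in[0,1]}\int\big(1-k(t-s)^2\big)\,\nu(dt)>0.$$

Let $Q$ be the spectral projection of $H_z$ on $[0,\eta d]$. Hoeffding's inequality gives $\mathbb E|Q\Phi(X)|^2\le e^{-cd}$.

For $x\in B(z,1)$, the vectors $\Phi(x)$ and $\partial_l\Phi(x)/\sqrt\lambda$ are unit product vectors. Their Bernoulli means sum to at most $\lambda+1$. Their squared distance from the range of $Q$ is thus at most $(\lambda+1)^m/m!$, where $m=\lceil\eta d\rceil$. This is negligible.

Let $P'$ project onto the span of the noisy measurement vectors from queries in $B(z,1)$. A unit vector $v=\sum_jc_j(h_j+\sigma e_j)$ in this span has $\sum_jc_j^2\le\sigma^{-2}$. Hence

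$$|\langle v,\Phi(X)\rangle|\le|Q\Phi(X)|+\sigma^{-1}\sqrt N\max_j|(I-Q)h_j|.$$

The last term is negligible, so $\mathbb E|P'\Phi(X)|^2\le e^{-cd}$.

The projection $P_N-P'$ has rank at most $(d+1)e^{\beta d}+1$. Choose $\beta'\in(\beta,S(\nu))$. Apply Chernoff's lower-tail bound to the variable equal to $-\log p_j$ with probability $p_j$. It shows that the eigenvalues of $\rho_\nu^{\otimes d}$ above $e^{-\beta'd}$ have total mass at most $e^{-cd}$. Therefore

$$\mathbb E|(P_N-P')\Phi(X)|^2\le\operatorname{rank}(P_N-P')\,e^{-\beta'd}+e^{-cd},$$

which is exponentially small.

Markov's inequality now gives $\nu^{\otimes d}(U)\to1$. The log-density of $\nu^{\otimes d}$ at $X$ is $D(\nu)d+o(d)$ in probability, which gives the volume bound. ∎

Take $\nu$ attaining (1). Fix $\beta,\epsilon>0$ with $\beta+4\epsilon<\psi(\alpha)$, and suppose that $\mathbb E\mathcal R_n\le e^{\beta d}$ along a subsequence of dimensions.

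By Proposition 1 and Markov's inequality, with probability tending to one, $\Omega_0$ holds and

$$M(e^{-\epsilon d})=0,\qquad f^*\le u+\epsilon d/u,\qquad\mathcal R_n\le e^{(\beta+\epsilon)d}.$$

By (8), every query outside $B(x^*,1)$ then costs at least $e^{-\epsilon d}$.

Let $T$ be the event that $f(x_t)\le u+\epsilon d/u$ and that some unit ball centered in $\mathcal X$ contains all but $e^{(\beta+2\epsilon)d}$ queries. This event is determined by the transcript, and $\mathbb P(T)\ge1/2$. On $T$, Lemma 6 gives $\operatorname{vol}(U)\ge e^{-D(\nu)d-o(d)}$.

Let $G'$ be an independent copy of $G$, and put $f'=f-F_N+G'(P_N\Phi)$. Given the transcript, $f'$ has the prior law. By Lemma 1,

$$\mathbb P\Big(T,\ \sup_Uf'\ge u+2\epsilon d/u\Big)\ge e^{-(D(\nu)+2\epsilon)d-o(d)}.$$

By Lemma 5, $\sup_U|f-f'|\le2$ outside an event of negligible probability. Hence $\mathbb P(f^*-f(x_t)\ge1)\ge e^{-(D(\nu)+3\epsilon)d}$, uniformly in $t$. Summing over $t$ gives

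$$\mathbb E\mathcal R_n\ge e^{(\alpha-D(\nu)-3\epsilon-o(1))d}>e^{\beta d},$$

a contradiction. ∎

### B.3 Part (b)

Fix $\epsilon>0$. By (8) and Proposition 1(4), with probability tending to one,

$$f^*-f(x)\ge d^{-1}e^{-\epsilon d}|x-x^*|^2\qquad\text{for all }x\in\mathcal X.\tag{11}$$

By Proposition 1(3) and exchangeability of the coordinates, the first coordinate of $x^*$ converges in law to the uniform distribution.

Put $\theta^2=1/(d\sqrt n)$, and let $\mathbf e$ be the first coordinate vector. Set $f_0=f$ and $f_1=f(\cdot+\theta\mathbf e)$. Both have the prior law. Let $y^0,y^1$ be their maximizers on $\mathcal X$.

With probability at least $1/2$, both functions satisfy $\Omega_0$ and (11), and both maximizers have first coordinate in $[1/10,9/10]$. Fix such a realization. Each maximizer stays feasible after translation, so $y^1=y^0-\theta\mathbf e$. Since $\partial_1f(y^0)=0$, the Hessian bound gives

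$$|f_1(x)-f_0(x)|\le Cu\theta\,(|x-y^0|+\theta).$$

Let $Q_i$ be the expectation of $\sum_t|x_t-y^i|^2$ when the strategy runs on $f_i$. The Kullback–Leibler divergence from the transcript law under $f_0$ to that under $f_1$ is at most $Cu^2\theta^2(Q_0+n\theta^2)$.

If $Q_0\le n\theta^2$, this divergence is $O(u^2/d^2)=o(1)$. We also have $|x-y^0|^2+|x-y^1|^2\ge\theta^2/2$ for every $x$. Pinsker's inequality then gives $Q_0+Q_1\ge n\theta^2/4$. The same bound is trivial if $Q_0>n\theta^2$.

Using (11) and averaging over $f$, we get $\mathbb E\mathcal R_n\ge c\,d^{-2}e^{-\epsilon d}\sqrt n$. Since $\epsilon$ is arbitrary, this proves (b). ∎

### B.4 Part (c)

**Lemma 7.** *For every projection $P$ of rank at most $N=e^{(\alpha+o(1))d}$, the set $E=\{x\in\mathcal X^+:|P\Phi(x)|>d^{-2}\}$ has volume at most $e^{-\delta(\alpha)d+o(d)}$.*

*Proof.* Let $V$ be the image in $\mathcal H$ of the range of $P$. Split $[-r,1+r]$ into $m=d^3$ equal intervals. Let $E'$ be the set of centers of the grid cubes that meet $E$, which we may assume is nonempty. By (4), each $x\in E'$ has some $v\in V$ with $|v|\le1$ and $\langle v,\Phi(x)\rangle\ge d^{-2}/2$.

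*Step 1: enlarging $V$.* Let $l=\lceil d^{2/3}\rceil$. A rescaled Chebyshev polynomial $\pi$ of degree $l$ has $\pi(0)=1$ and $|\pi|\le2e^{-l/\sqrt d}$ on $[1,d]$. Thus

$$\big|\pi(H_x)v-\langle v,\Phi(x)\rangle\Phi(x)\big|\le2e^{-d^{1/6}}.$$

For grid points $x$, the operators $H_x$ are sums drawn from one list of $dm$ projections. Let $V'$ be spanned by the images of $V$ under products of at most $l$ of these projections. Then $\pi(H_x)v\in V'$, and

$$\dim V'\le N(dm+1)^l=e^{\alpha d+o(d)}.$$

For large $d$, every $\Phi(x)$ with $x\in E'$ is therefore within $1/d$ of $V'$.

*Step 2: an entropy bound.* Let $X$ be uniform on $E'$, and put $\varrho=\mathbb E\,\Phi(X)\Phi(X)^{\mathsf T}$. Its rank is at most $m^d$, and its largest $\dim V'$ eigenvalues sum to at least $1-d^{-2}$. Writing $\mathsf S$ for von Neumann entropy, we obtain

$$\mathsf S(\varrho)\le\log2+\log\dim V'+d^{-1}\log m\le\alpha d+o(d).$$

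*Step 3: reduction to one coordinate.* The conditional entropy $\mathsf S(\varrho_{12})-\mathsf S(\varrho_1)$ is concave in a bipartite density matrix $\varrho_{12}$ (Lieb and Ruskai, 1973). For mixtures of products of density matrices, this gives

$$\mathsf S\Big(\sum_aw_a\tau_a\otimes\varrho_a\Big)\ge\mathsf S\Big(\sum_aw_a\tau_a\Big)+\sum_aw_a\mathsf S(\varrho_a).$$

Let $\nu_i$ be the conditional law of $X_i$ given $X_1,\ldots,X_{i-1}$. Applying this inequality repeatedly gives $\mathsf S(\varrho)\ge\sum_i\mathbb ES(\nu_i)$. For Shannon entropy $\mathsf H$, the chain rule gives $\log\#E'=\sum_i\mathbb E\,\mathsf H(\nu_i)$.

Spread each atom of $\nu_i$ uniformly over its interval, and map $[-r,1+r]$ affinely onto $[0,1]$. Call the result $\tilde\nu_i$. Then $D(\tilde\nu_i)=\log m-\mathsf H(\nu_i)$, and Claim 1 gives $S(\tilde\nu_i)=S(\nu_i)+o(1)$. By Definition 3,

$$\frac1d\sum_i\mathbb ED(\tilde\nu_i)\ge\delta(\alpha+o(1))=\delta(\alpha)-o(1).$$

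Finally,

$$\operatorname{vol}(E)\le(1+2r)^dm^{-d}\,\#E'=(1+2r)^d\exp\Big(-\sum_i\mathbb ED(\tilde\nu_i)\Big).\qquad∎$$

Apply Lemma 7 to $P=P_N$. For $x\in\mathcal X^+$, let $\tau(x)$ be the last $j\in\{0,\ldots,N\}$ with $|P_j\Phi(x)|\le d^{-2}$. Then $x\in E$ exactly when $\tau(x)<N$.

The projection $P_{j+1}$ is determined by the first $j$ observations, so $\tau(x)$ is a stopping time. Conditioning at that time gives

$$\mathbb E\Big[1_{x\in E}\,e^{u(f(x)-F_{\tau(x)}(x))-u^2/2}\Big]\le\mathbb P(x\in E).$$

Let $\Omega_2$ be the event in Lemma 5(ii), on which $|F_{\tau(x)}(x)|\le1$ for all $x$. Integrating over $x$,

$$\mathbb E[Z(E)1_{\Omega_2}]\le e^u\,\mathbb E\operatorname{vol}(E)\le e^{-\delta(\alpha)d+o(d)}.$$

Because $f(x_t)$ was appended to the transcript, $|P_N\Phi(x)|\ge K(x-x_t)\ge1/2$ on $B(x_t,r)$. So this ball lies in $E$. For fixed $\epsilon>0$, (7) and Markov's inequality give

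$$\mathbb P\big(f(x_t)\ge u-(\delta(\alpha)-\epsilon)d/u\big)\le e^{-\epsilon d/2}.$$

By Cauchy–Schwarz, $\mathbb Ef(x_t)\le u-(\delta(\alpha)-\epsilon)d/u+o(1)$, uniformly in $t$. Proposition 1(2) completes the proof. ∎

## C Details of the Proof of Theorem 2

### C.1 Proof of Lemma 2

Start from the basis in (5). Let $b_1,\ldots,b_J$ diagonalize the compression of $\rho_\nu$ to the span of $e_1,\ldots,e_J$, in decreasing order of eigenvalue. Put $b_j=e_j$ for $j>J$, and $q_j=\langle b_j,\rho_\nu b_j\rangle$.

Then $q_j\le Cj^{-2}$ uniformly in $J$, and $q_j\to p_j$ as $J\to\infty$. So the entropy of $(q_j)$ tends to $S(\nu)$. Define $\ell_j$ and $g$ by

$$e^{-\ell_j}=(1-\theta)q_j+\frac{\theta}{2j^2},\qquad g(t)=\sum_j\langle\phi(t),b_j\rangle^2\ell_j.$$

Then $\sum_je^{-\ell_j}\le1$. For large $J$ and small $\theta>0$, we have $\int g\,d\nu=\sum_jq_j\ell_j\le S(\nu)+\eta$. Since $e^{\ell_j/2}\le Cj$, (5) shows that $g$ is continuous and that

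$$\sup_t\sum_j\langle\phi(t),b_j\rangle^2e^{\ell_j/2}<\infty.\tag{12}$$

In coordinate $i$, use the basis and lengths belonging to $g_i$. Keep the product basis vectors of total length at most $\beta'd$. There are at most $e^{\beta'd}$ of them, because $\sum_je^{-\ell_j}\le1$ in each coordinate.

The squared coefficients of $\Phi(x)$ form a product distribution. Under it, the total length is a sum of independent variables with mean $\sum_ig_i(x_i)\le\beta d$. By (12) and Chernoff's bound, the discarded coefficients have total squared mass at most $e^{-2cd}$. ∎

### C.2 Proof of Lemma 3

The survey design is deterministic. Let $v$ be the largest posterior variance on $A$ after the survey, and let $\mathbf K$ be the Gram matrix of the queried points. Each query had posterior variance at least $v$ when it was chosen. The chain rule for determinants gives

$$n_1\log(1+v/\sigma^2)\le\log\det(I+\mathbf K/\sigma^2).$$

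Split the features along the given subspace and its complement. This writes $\mathbf K$ as a sum of two positive semidefinite matrices. The first has rank at most $m$ and trace at most $n_1$. The second has trace at most $n_1e^{-2cd}$. Hence

$$\log\det(I+\mathbf K/\sigma^2)\le m\log(1+n_1/\sigma^2)+n_1e^{-2cd}/\sigma^2.$$

With $n_1=md^6$, we get $v\le Cd^{-5}\le d^{-4}$. Now apply Lemma 5(i) to the projection onto the orthogonal complement of the measurement vectors. ∎

### C.3 Proof of Lemma 4

Work on the stated event. Every initial candidate has value at least $f^*-1$, so by (8) it is within $Cu^{-1/2}=o(r)$ of a peak. Distinct candidates have distinct peaks.

The point $x^*$ belongs to the set from which the candidates were chosen, so it is within $r$ of some candidate. Since peaks are $r_0$-separated, the peak of that candidate is $x^*$.

By Gaussian tails and a union bound over $e^{O(d)}$ estimates, the following holds on an overwhelming event. In every epoch $i$, the noise in each coordinate of $\hat g$ is at most $a_i/\sqrt d$, and the noise in $\hat v$ is at most $a_i^q$. We assume this as well.

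*Invariant.* Consider a candidate $y$ with peak $y^*$. We claim that at the start of epoch $i$:

- $|y-y^*|\le a_i$;
- the frozen coordinates of $y$ agree with those of $y^*$;
- $|\partial_lf(y^*)|\le d^{2/3}a_i$ for every unfrozen $l$.

This holds for $i=0$, because $Cu\le d^{2/3}r$. Suppose it holds for $i$. The finite-difference bias has norm at most $Cua_i/\sqrt d$. So with either oracle, the error of $\hat g$ on the unfrozen coordinates has norm at most $\lambda ua_i/4$.

The peak $y^*$ is a fixed point of the exact projected gradient step. By (7), this step contracts distances by a factor $1/4$ within the current face. The new distance is therefore at most $a_i/4+a_i/4=a_{i+1}$.

By (7) again, $|\hat g_l-\partial_lf(y^*)|\le\frac32\lambda ua_i$ for unfrozen $l$. If $l$ becomes frozen, then $\partial_lf(y^*)$ is nonzero and has the sign of $\hat g_l$. So $y_l^*$ is the corresponding endpoint of $[0,1]$. The step in that coordinate exceeds $2a_i$, so the projection lands on this endpoint. If $l$ stays unfrozen, then $|\partial_lf(y^*)|\le7\lambda ua_{i+1}\le d^{2/3}a_{i+1}$. This proves the invariant.

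*Elimination.* By the invariant and Taylor's theorem, every point $x$ queried for this candidate in epoch $i$ satisfies

$$0\le f(y^*)-f(x)\le2d^{7/6}a_i^2+Cua_i^2\le d^2a_i^2.$$

Thus $|\hat v-f(y^*)|\le w_i$, and the candidate for $x^*$ is never discarded. Any candidate active in epoch $i\ge1$ has $f^*-f(y^*)\le4w_{i-1}\le16w_i$. The bound $16w_i$ also holds for $i=0$, because $w_0\ge1$.

*Regret.* Each candidate uses at most $Cd^6a_i^{-2q}$ queries in epoch $i$. The regret of that epoch is therefore at most

$$Cd^8a_i^{2-2q}+Cd^6a_i^{-2q}\,w_i\,M(16w_i).$$

By Proposition 1(4), the second term has expectation at most $e^{o(d)}a_i^{-2q}w_i^2=e^{o(d)}$ on $\Omega_0$.

An epoch can start only if $a_i^{-2q}\le Cn$, so there are $O(d)$ epochs. For $q=1$, the first terms sum to $O(d^9)$. For $q=2$, they form a geometric series with sum at most $Cd^8\sqrt n$. ∎
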